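\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\hA}{\widehat A}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Exact rates for convex penalization of a sparse\\ Ornstein-Uhlenbeck drift under slow mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a $d$-dimensional Ornstein-Uhlenbeck process observed on $[0,T]$, whose drift has $s$-sparse rows, norm at most one and spectral gap $\varepsilon$. With $r=s\log d/T$, the bounds of Ga\"iffas and Matulewicz give the Lasso a squared error of order $r/\varepsilon$ per row. We determine how far this can be improved in high dimension. For symmetric drifts, the worst-case error in empirical norm has exact order $\min(r/\varepsilon,\sqrt r)$. The Lasso attains it, and no convex penalty invariant under signs and permutations does better, even if it is chosen knowing the data and the true drift. Without symmetry, $r/\varepsilon$ stays exact until it reaches order one. All these estimators can then be inconsistent at $T=d^{1-\eta}$, although best subset selection has error $r$. In Frobenius norm, the Lasso with any deterministic tuning obeys the lower bounds $\min(r/\varepsilon,r^{2/3})$ and $r/\varepsilon$ respectively. All our examples satisfy the Restricted Eigenvalue condition with an absolute constant.
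\end{abstract}

\section{Introduction}

Ga\"iffas and Matulewicz \cite{GM} proved a sharp oracle inequality for the Lasso estimator of a row-sparse Ornstein-Uhlenbeck drift. They stressed that the Restricted Eigenvalue (RE) condition, which must be assumed in linear regression, follows here from the model. Their rate matches their minimax lower bound up to logarithms, provided that the stationary variances are treated as constants.

These variances can be large. In the interbank lending model that motivates \cite{GM}, the drift is a graph Laplacian plus a weak mean reversion $\varepsilon$. If the banks form many small groups, every coordinate has variance of order $1/\varepsilon$. The upper bound then exceeds the lower bound by a factor $1/\varepsilon$, and the observation time that it requires diverges as $\varepsilon\to0$. One may hope to remove this factor by a finer proof, by cross-validation, by standardizing the coordinates, or by using SLOPE.

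We show that none of these removes it, and we find the exact loss. The answer depends on time reversibility. For symmetric drifts the loss stops growing at $\varepsilon=\sqrt{s\log d/T}$, so the Lasso is consistent however slowly the process mixes. For non-symmetric drifts, even normal ones, it grows until consistency is lost. Symmetric drifts are viewed in \cite{GM} as the hardest case for concentration of the empirical covariance. For penalized estimation they are the easier case.

\subsection{Related work}

Cio\l ek, Marushkevych and Podolskij \cite{CMP} proved the concentration assumption of \cite{GM} for diagonalizable stable drifts. Dexheimer and Strauch \cite{DS} obtained the optimal logarithm for Lasso and SLOPE, and \cite{DJ} treats discrete observations. The bounds of \cite{GM,CMP,DS} are proportional to the largest diagonal entry or eigenvalue of the stationary covariance. In the worst case over our symmetric class, the time required in \cite[Theorem~3.3]{CMP} is of order $\varepsilon^{-3}\log d$ times the sparsity.

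Mei and Shi \cite{MS} study the Lasso with unit-root regressors. Chen, Liao, Mei and Shi \cite{CLMS} prove that it is inconsistent under cointegration, for penalty levels large enough to control the unit-root noise. Our lower bounds cover all penalty levels, and our upper bound uses a level below the noise.

In linear regression, designs that force the Lasso to a slow rate were built in \cite{FS,DHL}. Zhang, Wainwright and Jordan \cite{ZWJ} extended this to coordinate-separable penalties, and Celentano and Montanari \cite{CM} proved barriers for symmetric convex penalties in proportional asymptotics. We borrow nearly collinear pairs of regressors from \cite{ZWJ}. We also use the conflict between overfitting and shrinkage that Bellec \cite{Bel} formalizes as noise barrier and large signal bias. In our problem, however, the design cannot be chosen freely: it is generated by the unknown matrix and by the noise. This restriction produces the difference between the two classes, and the feedback of the noise on the design produces the Frobenius lower bound.

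\subsection{The model, main assumptions and tools}

We observe on $[0,T]$ a solution of $\mathrm dX_t=-A_0X_t\dd t+\mathrm dW_t$, where $W$ is a standard Brownian motion in $\R^d$ and $d\ge3$. We always assume the following.
\begin{description}
\item[(H1)] $A_0$ has at most $s$ non-zero entries per row, $\|A_0\|_{\rm op}\le1$, and $A_0+A_0^\top\succeq2\varepsilon I$ with $\varepsilon>0$.
\item[(H2)] $X$ is stationary.
\end{description}
Let $\cD(s,\varepsilon)$ be the class of matrices satisfying (H1), and let $\cR(s,\varepsilon)$ consist of its symmetric members, for which $X$ is reversible. The stationary covariance lies between $I/2$ and $I/(2\varepsilon)$. With
\[
r=\frac{s\log d}{T},
\]
the bounds of \cite[Corollary~1]{GM} on the squared empirical and Frobenius errors are therefore of order $dr/\varepsilon$, up to an iterated logarithm. The Lasso $\hA_\lambda$ is the almost surely unique minimizer of $\cL_T(A)+\lambda\|A\|_1$, where
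\[
\cL_T(A)=\frac1T\int_0^T(AX_t)^\top\mathrm dX_t+\frac1{2T}\int_0^T|AX_t|_2^2\dd t .
\]

\paragraph{Notation.}
We write $|u|_q$ for vector norms and $\|A\|_1,\|A\|_F$ for entrywise matrix norms. For functions of time, $\ip{Y,Y'}=T^{-1}\int_0^TY_t^\top Y'_t\dd t$, and $\|Y\|$ is the associated empirical norm. Put $\xi_i(X^j)=-T^{-1}\int_0^TX^j_t\dd W^i_t$, and extend $\xi_i$ linearly to all combinations $u^\top X$, including random ones. If $u_i$ is the $i$-th row of $A-A_0$, then
\begin{equation}\label{eq:rows}
\cL_T(A)-\cL_T(A_0)=\sum_{i=1}^d\Big(\tfrac12\|u_i^\top X\|^2-\xi_i(u_i^\top X)\Big).
\end{equation}
Positive constants $c,C$ may change from line to line, and $C_0$ is a sufficiently large constant. They are absolute, except in the lower bounds, where they may depend on the exponent $\eta$ of (H3) below.

For a unit vector $u$, the process $u^\top X$ has spectral density $\varphi_u(\nu)=|(\mathrm i\nu+A_0^\top)^{-1}u|_2^2$. This means that $\Var\int h_t\,u^\top X_t\dd t=(2\pi)^{-1}\int|\hat h|^2\varphi_u$. By (H1),
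\begin{equation}\label{eq:spec}
(1+|\nu|)^{-2}\le\varphi_u(\nu)\le\varepsilon^{-2},\qquad \varphi_u(\nu)\le(|\nu|-1)^{-2}\ \text{ for }|\nu|>1,
\end{equation}
and $\varphi_u(\nu)\le\nu^{-2}$ if $A_0$ is symmetric. For a centered stationary Gaussian process $Y$ with spectral density $\varphi$, Gaussian concentration gives
\begin{equation}\label{eq:conc}
\PP\Big[\big|\|Y\|-\E\|Y\|\big|>\sqrt{2x\sup\varphi/T}\Big]\le2e^{-x}.
\end{equation}

\subsection{Main results and organization of the paper}

The table gives the order of the worst-case squared error of the best tuned Lasso, divided by $d$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llcc}
\hline
Class&Gap&Empirical norm&Frobenius norm\\ \hline
$\cD$&$\varepsilon\ge C_0r$&$r/\varepsilon$&$r/\varepsilon$\\
$\cR$&$\varepsilon\ge r^{1/3}$&$r/\varepsilon$&$r/\varepsilon$\\
$\cR$&$r^{1/2}\le\varepsilon<r^{1/3}$&$r/\varepsilon$&between $r^{2/3}$ and $r/\varepsilon$\\
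$\cR$&$\varepsilon<r^{1/2}$&$r^{1/2}$&between $r^{2/3}$ and $r^{1/2}$\\ \hline
\end{tabular}
\end{center}
Section~\ref{s:emp} contains the upper bounds (Theorem~\ref{th:up}) and our main result, the matching lower bound for all symmetric convex penalties (Theorem~\ref{th:low}). It ends with an RE property whose constants do not involve the gap (Theorem~\ref{th:RE}). Section~\ref{s:frob} treats the Frobenius norm (Theorem~\ref{th:frob}). All proofs are in Section~\ref{s:proofs}.

\section{Non-asymptotic error bounds in empirical norm}\label{s:emp}

We distinguish two cases, each with its own effective gap $\alpha$.
\begin{description}
\item[(R)] The class is $\cR(s,\varepsilon)$, and $\alpha=\varepsilon\vee\sqrt r$.
\item[(D)] The class is $\cD(s,\varepsilon)$ with $\varepsilon\ge C_0r$, and $\alpha=\varepsilon$.
\end{description}

\begin{theo}\label{th:up}
In case (R) or (D), let $T\ge C_0s\log d$ and $\lambda=C_1\sqrt{\log d/(\alpha T)}$, where $C_1$ is a large absolute constant. For any $A_0$ in the class, the following holds with probability at least $1-C/d$. For every row-$s$-sparse $A$,
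\[
\lambda\|\hA_\lambda-A\|_1+\|(\hA_\lambda-A_0)X\|^2\le\|(A-A_0)X\|^2+C\frac{dr}{\alpha},
\]
and moreover $\|\hA_\lambda-A_0\|_F^2\le Cdr/\alpha$.
\end{theo}

The proof is in Section~\ref{ss:up}. In case (R) the bound is at most $Cd\sqrt r$ for every $\varepsilon>0$. It differs from the classical slow-rate bound, which needs $\lambda\ge\max_{i,j}|\xi_i(X^j)|$ and so diverges as $\varepsilon\to0$. Here the Lasso does overfit, and reversibility limits the amount of noise that it can fit.

We call \emph{symmetric convex estimator} any minimizer, with finite value, of
\begin{equation}\label{eq:pen}
A\mapsto\cL_T(A)+P(\Gamma\circ A).
\end{equation}
Here $\circ$ is the entrywise product and $\Gamma$ has entries in $[1,2]$. The function $P:\R^{d\times d}\to(-\infty,\infty]$ is convex. It is unchanged when any entry changes sign, and when two off-diagonal entries of the same row are exchanged. This covers Lasso, SLOPE, ridge, elastic net and their constrained forms. Each row may be tuned separately, and the diagonal may be left unpenalized. The Adaptive Lasso is not covered, since its weights are unbounded.

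The lower bounds concern the following high-dimensional regime.
\begin{description}
\item[(H3)] $s\ge6$, $\varepsilon\le1/4$, and $C_0s\log^3d\le T\le d^{1-\eta}$ for a fixed $\eta\in(0,1)$.
\end{description}

\begin{theo}\label{th:low}
Assume (H3). In case (R) or (D), the class contains a normal matrix $A_0$ such that, with probability at least $0.9$, every symmetric convex estimator $\hA$ satisfies
\[
\|(\hA-A_0)X\|^2\ge c\,\frac{dr}{\alpha}.
\]
\end{theo}

The proof is in Section~\ref{ss:low}. One event works for all $P$ and $\Gamma$, so both may depend on the data and on $A_0$. In case (D), take $s=6$, $T=d^{1-\eta}$ and $\varepsilon=C_0r$. The error is then at least $cd$, so no symmetric convex estimator is consistent.

\paragraph{The example.}
Let $p\ge2$ be the largest power of two with $2p+2\le s$, so that $s\le5p$. Let $H$ be the symmetric Sylvester-Hadamard matrix of order $p/2$, and set
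\[
Q=\sqrt{\frac2p}\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\begin{pmatrix}3/5&4/5\\4/5&-3/5\end{pmatrix}\otimes H,\qquad M=\frac I2+\frac Q4 .
\]
The matrix $Q$ is symmetric of order $2p$, has zero diagonal, and satisfies $Q^2=I$. Each row has $p$ non-zero entries, with moduli between $1/(2\sqrt p)$ and $2/\sqrt p$. For $0<\alpha\le\beta\le1/4$ and $\omega\in\{0,1/2\}$, let $A(\alpha,\beta,\omega)$ be block diagonal with three kinds of blocks.
\begin{itemize}
\item There are $\lfloor d/(12p)\rfloor$ \emph{signal blocks}
$\frac12\left(\begin{smallmatrix}\alpha I+M&\alpha I-M\\ \alpha I-M&\alpha I+M\end{smallmatrix}\right)$.
The coordinates of such a block are $X^{k\pm}=(V^k\pm F^k)/\sqrt2$ for $k\le2p$. Here $V$ and $F$ are independent Ornstein-Uhlenbeck processes with drifts $\alpha I$ (slow) and $M$ (fast).
\item There are $m=\lfloor d/6\rfloor$ \emph{oscillators} $\left(\begin{smallmatrix}\alpha&-\omega_k\\ \omega_k&\alpha\end{smallmatrix}\right)$, with $\omega_k=\omega k/m$. The first coordinate $Z^k$ of the $k$-th oscillator has covariance function $e^{-\alpha|t|}\cos(\omega_kt)/(2\alpha)$.
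\item The remaining coordinates, at least $d/3$ of them, are \emph{scalar blocks} with drift $\beta$.
\end{itemize}
This matrix is normal and belongs to $\cD(s,\alpha)$. It is symmetric when $\omega=0$. Theorem~\ref{th:low} uses $A(\alpha,\alpha,0)$ in case (R) and $A(\alpha,\alpha,1/2)$ in case (D).

A weak penalty lets the oscillators fit the noise on their frequency band, which has width $\alpha$ in case (R) and width of order one in case (D). A penalty strong enough to prevent this shrinks the coefficients of $F$ too much. Standardization does not help. When $\beta=\alpha$, every variance equals $1/(2\alpha)$ or $1/(4\alpha)+2/3$. By \eqref{eq:conc}, the norms $\|X^j\|$ are then within a factor $2$ of each other with probability at least $1-C/d$, so the standardized estimators have the form \eqref{eq:pen}.

The failure does not come from a small restricted eigenvalue.

\begin{theo}\label{th:RE}
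Let $T\ge C_0\log d$, and suppose that $A_0$ is symmetric or $\varepsilon\ge1/T$. With probability at least $1-C/d$,
\begin{equation}\label{eq:RE}
|u|_2\le C\|u^\top X\|+C\sqrt{\frac{\log d}T}\,|u|_1\qquad\text{for all }u\in\R^d .
\end{equation}
\end{theo}

Nor does it come from a lack of information. The following benchmark is a routine consequence of \eqref{eq:RE}, and it applies to all our examples.

\begin{prop}\label{pr:l0}
Let $\varepsilon\ge r$ and $C_0s\log d\le T\le d$. With probability at least $1-C/d$, any minimizer $\hA$ of $\cL_T$ over row-$s$-sparse matrices satisfies $\|(\hA-A_0)X\|^2+\|\hA-A_0\|_F^2\le Cdr$.
\end{prop}

Both statements are proved in Section~\ref{ss:RE}.

\section{Lower bounds in Frobenius norm for Lasso}\label{s:frob}

Theorem~\ref{th:low} does not give a comparable bound in Frobenius norm, because coordinates of large variance can fit the noise with tiny coefficients. A weakly penalized Lasso might therefore predict badly and still estimate $A_0$ at the fast rate. The next result excludes this.

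\begin{theo}\label{th:frob}
Assume (H3). Put $\alpha_*=\varepsilon\vee r^{1/3}$ in case (R) and $\alpha_*=\varepsilon$ in case (D). The class contains a normal matrix $A_0$ such that, for every deterministic $\lambda\ge0$,
\[
\PP\Big[\|\hA_\lambda-A_0\|_F^2\ge c\,\frac{dr}{\alpha_*}\Big]\ge\frac1{10}.
\]
\end{theo}

The matrix does not depend on $\lambda$, so the tuning may use knowledge of $A_0$. The Frobenius bound $dr/\varepsilon$ is thus exact on $\cD(s,\varepsilon)$, and on $\cR(s,\varepsilon)$ whenever $T\ge\varepsilon^{-3}s\log d$.

The proof is in Section~\ref{ss:frob}. When $\lambda$ is small, the irrelevant coordinates in row $i$ reproduce part of the noise $W^i$. Since $X^i$ is driven by $W^i$, their contribution becomes correlated with $X^i$, and the diagonal coefficient must compensate. This is a high-dimensional form of the autoregressive bias of Hurwicz \cite{Hur}. We detect it by reversing time.

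\section{Conclusion}

The RE property holds in the Ornstein-Uhlenbeck model almost regardless of mixing, but it does not guarantee fast rates. In empirical norm, the bound $dr/\varepsilon$ can be improved to $d\min(r/\varepsilon,\sqrt r)$ for reversible processes and no further. Without reversibility it cannot be improved. In both cases the Lasso is, up to constants, the best symmetric convex estimator in the worst case.

Two questions remain open in Frobenius norm. For symmetric drifts with $\varepsilon<r^{1/3}$, our upper and lower bounds do not match. Also, Theorem~\ref{th:frob}, unlike Theorem~\ref{th:low}, does not cover data-dependent tuning.

\section{Proofs}\label{s:proofs}

Throughout, $\rho=r/\alpha$ and $\sigma=(\alpha T)^{-1/2}$, so that $\rho=\sigma^2s\log d$. We use two deviation bounds, Lemmas~\ref{l:gap} and~\ref{l:dev}, which are proved independently in Section~\ref{ss:dev}.

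\subsection{Proof of Theorem \ref{th:up} (Lasso error bound)}\label{ss:up}

With probability at least $1-C/d$, we have \eqref{eq:RE} and
\[
|\xi_i(u^\top X)|\le C\sqrt\rho\,\|u^\top X\|+\tfrac\lambda4|u|_1\qquad\text{for all }i,u .
\]
If $\alpha=\varepsilon$, this follows from Lemma~\ref{l:gap}. Otherwise $A_0$ is symmetric and $\alpha=\rho=\sqrt r$, and it follows from Lemma~\ref{l:dev} with $\tau=1/\alpha$.

Let $a_0,a,b$ be the $i$-th rows of $A_0,A,\hA_\lambda$, and let $u=b-a$. As in \cite[Lemma~3]{GM}, polarization and the optimality of $b$ give
\begin{align*}
S&:=\|(b-a_0)^\top X\|^2-\|(a-a_0)^\top X\|^2+\|u^\top X\|^2\\
&=2\ip{(b-a_0)^\top X,u^\top X}\le2\xi_i(u^\top X)+2\lambda(|a|_1-|b|_1).
\end{align*}
Since $a$ is $s$-sparse and $r$ is small, \eqref{eq:RE} yields
\[
|a|_1-|b|_1\le2\sqrt s|u|_2-|u|_1\le C\sqrt s\|u^\top X\|-\tfrac34|u|_1 .
\]
As $\lambda\sqrt s=C_1\sqrt\rho$, we get $S+\lambda|u|_1\le C\sqrt\rho\|u^\top X\|\le\|u^\top X\|^2+C\rho$. Summing over rows proves the oracle inequality. For $a=a_0$ we obtain $\|u^\top X\|^2+\lambda|u|_1\le C\rho$. Then \eqref{eq:RE} gives $|u|_2\le C\sqrt\rho+C\sqrt\alpha\rho\le C\sqrt\rho$. \qed

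\subsection{Proof of Theorem \ref{th:low} (lower bound for convex penalties)}\label{ss:low}

The following conventions also apply in Section~\ref{ss:frob}. We write $o(1)$ for quantities that become arbitrarily small when $C_0$ is large. These include $1/\log d$, $\rho$, $\sigma$ and $\sqrt r\log d$. The constant $C_0$ is chosen last. An event is \emph{likely} if its probability is at least $1-10^{-4}$. By Markov's inequality, a non-negative variable is likely to be at most $C$ times its mean. We use fewer than $100$ likely events for each row.

Fix a row $i$ and write $\xi=\xi_i$. Let $a$ be the true row and $b$ the estimated one, and set
\[
u=b-a,\qquad\Delta=u^\top X,\qquad g(Y)=\xi(Y)-\ip{\Delta,Y},\qquad g_k=g(X^k).
\]
By \eqref{eq:rows}, $(g_k)$ is minus the gradient of $\cL_T$ with respect to that row. The next lemma is all that we use about the penalty.

\begin{lemma}\label{l:order}
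Let $\gamma$ be the $i$-th row of $\Gamma$. A symmetric convex estimator satisfies $g_kb_k\ge0$ for all $k$, and
\[
\big(|g_k|/\gamma_k-|g_l|/\gamma_l\big)\big(\gamma_k|b_k|-\gamma_l|b_l|\big)\ge0\qquad\text{for }k,l\ne i.
\]
\end{lemma}

\begin{proof}
Suppose that replacing $b$ by $b'$ leaves the penalty unchanged. By convexity, the penalty on the segment $[b,b']$ is at most its value at $b$. Hence $\sum_kg_k(b'_k-b_k)\le0$. Changing one sign gives the first claim. For the second, take $|b_k'|=\gamma_l|b_l|/\gamma_k$ and $|b_l'|=\gamma_k|b_k|/\gamma_l$, with the signs of $g_k$ and $g_l$.
\end{proof}

Next we show that the oscillators can reproduce a smoothed version of the noise. For a kernel $\kappa$, put $(\kappa\star W^i)_t=-\int_0^T\kappa(t-t')\dd W^i_{t'}$. Then $\E\|\kappa\star W^i\|^2\le\int_{-T}^T\kappa^2$.

\begin{lemma}\label{l:test}
Let $A_0=A(\alpha,\beta,\omega)$, with $\alpha T\ge\log d$ and $T\le d^{1-\eta}$, and let $i$ lie outside the oscillators. Let $L\ge1$, let $w\in[0,L]^m$ have average $\bar w\le1$, and set
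\[
\kappa_w(t)=e^{-\alpha|t|}\,\frac1m\sum_{k=1}^mw_k\cos(\omega_kt).
\]
There are random vectors $v^0,v^1\in\R^m$ such that
\[
\PP\Big[|v^0|_\infty\le\frac{CL}{\sigma d}\Big]\ge1-\frac Cd,\qquad\E|v^1|_1\le\frac C{\sigma\sqrt{\log d}},
\]
and such that, for $v\in\{v^0,v^1\}$ and $Y=\sum_kv_kZ^k$,
\[
\alpha^{-1}\E|v|_2^2+\E\|Y-\kappa_w\star W^i\|^2\le CL^2d^{-\eta/2},\qquad\E(\xi(Y)-\bar w)^2\le CL^2\sigma^2 .
\]
\end{lemma}

\begin{proof}
Let $\sigma_k^2=\Var(\xi(Z^k)\mid W^i)$. This is $T^{-2}$ times the quadratic form of the covariance operator of $Z^k$, evaluated at white noise. That operator has trace $T/(2\alpha)$ and norm at most $\alpha^{-2}$. So $2\alpha T\sigma_k^2$ has mean $1$ and variance at most $C\sigma^2$. By Gaussian concentration, $\max_k\sigma_k\le\sigma+C\sigma^2\sqrt{\log d}\le C\sigma$ with probability at least $1-C/d$.

Put $G_k=\xi(Z^k)/\sigma_k$. Given $W^i$, the pairs $(Z^k,G_k)$ are independent and Gaussian, and $G_k$ is standard. For a threshold $\zeta\ge0$, let $q=\PP[|G_k|>\zeta]$ and $\mu=\E|G_k|1_{|G_k|>\zeta}$. Then $\mu\ge c(1+\zeta)q$ and $\E G_k^21_{|G_k|>\zeta}\le C(1+\zeta)^2q$. Define
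\[
v_k=\frac{2\alpha T\sigma_kw_k}{\mu m}\,\sign(G_k)\,1_{|G_k|>\zeta}.
\]
For $v^0$ take $\zeta=0$. For $v^1$ take $q=d^{-\eta/2}$, so that $\zeta\ge c\sqrt{\log d}$. The bounds on $|v^0|_\infty$ and $\E|v^1|_1$ follow at once, as does $\E|v|_2^2\le CL^2\alpha T/(qm)$.

Given $W^i$, write $Z^k=G_kh_k+Z^k_\perp$, where $Z_\perp^k$ is centered and independent of $G_k$. Computing the covariance of $Z^k_t$ and $G_k$ gives
\[
2\alpha T\sigma_kh_k=\big(e^{-\alpha|\cdot|}\cos(\omega_k\cdot)\big)\star W^i .
\]
Hence $\E[Y\mid W^i]=\kappa_w\star W^i$. Also $\|h_k\|^2+\E[\|Z^k_\perp\|^2\mid W^i]=1/(2\alpha)$, so
$\E[1_{|G_k|>\zeta}\|Z^k\|^2\mid W^i]\le C(1+\zeta)^2q/\alpha$.
By conditional independence,
\[
\E\|Y-\kappa_w\star W^i\|^2\le\sum_k\E\, v_k^2\|Z^k\|^2\le CL^2\frac T{qm},\qquad\text{and}\qquad\frac T{qm}\le Cd^{-\eta/2}.
\]
Finally, $\xi(Y)=\sum_kv_k\sigma_kG_k$ has conditional mean $m^{-1}\sum_kw_k\,2\alpha T\sigma_k^2$, which is within $C\sigma$ of $\bar w$ in $L^2(\PP)$. Its conditional variance has expectation at most $CL^2/(qm)\le CL^2\sigma^2$.
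\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Take $A_0=A(\alpha,\alpha,0)$ in case (R) and $A_0=A(\alpha,\alpha,1/2)$ in case (D). We apply Theorem~\ref{th:RE} and Lemmas~\ref{l:gap} and~\ref{l:dev} with $\alpha$ in place of $\varepsilon$.

Fix a row $i=j+$ of a signal block. There are at least $d/7$ such rows. We have $a_{k\pm}=\pm Q_{jk}/8$ for $k\neq j$, and $a^\top X=(\alpha V^j+(MF)^j)/\sqrt2$ has variance at most $1$. The following bounds are likely:
\begin{equation}\label{eq:fast}
\|a^\top X\|\le C,\quad|\xi(a^\top X)|\le C\sigma,\quad\sum_k\xi(F^k)^2\le\frac{Cs}T,\quad\sup_{|\theta|_2=1}\|\theta^\top F\|\le C.
\end{equation}
The first three follow from second moments. The last follows from the net argument of Lemma~\ref{l:gap}, since $M\succeq I/4$.

We work on an intersection of likely events, none of which depends on $P$ or $\Gamma$. Suppose that some symmetric convex estimator has $\|\Delta\|\le\delta\sqrt\rho$, where $\delta\le1$ is a small constant. We derive a contradiction.

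\emph{Step 1: the gradient is large on the oscillators.}
Apply Lemma~\ref{l:test} with $w_k=1$. In case (R), $\int\kappa_w^2=1/\alpha\le1/\rho$. In case (D), summing a geometric series gives $|\kappa_w(t)|\le C/(1+|t|)$ for $|t|\le T\le m$. In both cases, and for both vectors $v$, it is likely that $\|Y\|\le C/\sqrt\rho$ and $\xi(Y)\ge3/4$. For small $\delta$ this gives
\[
\sum_kv_kg(Z^k)=\xi(Y)-\ip{\Delta,Y}\ge\tfrac12 .
\]
With $v=v^0$ we obtain
\begin{equation}\label{eq:avg}
\sum_k|g(Z^k)|\ge c\sigma d .
\end{equation}
Now let $S$ be any set of at most $s$ oscillators. By Lemma~\ref{l:gap},
\[
\Big(\sum_{k\in S}g(Z^k)^2\Big)^{1/2}\le C\sqrt\rho+C\alpha^{-1/2}\|\Delta\|\le C\alpha^{-1/2}.
\]
It is likely that $|v^1|_2\le C\sqrt\alpha\,d^{-\eta/4}$. So $S$ contributes $o(1)$ to $\sum_kv_k^1g(Z^k)$, and the bound on $|v^1|_1$ gives
\begin{equation}\label{eq:max}
\max_{k\notin S}|g(Z^k)|\ge c\sigma\sqrt{\log d}\qquad\text{whenever }|S|\le s.
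\end{equation}

\emph{Step 2: $b$ is close to $a$.}
By Lemma~\ref{l:order}, the sequences $|g_k|/\gamma_k$ and $\gamma_k|b_k|$, $k\ne i$, are similarly ordered. Chebyshev's sum inequality, \eqref{eq:avg} and $|a|_1\le\sqrt s$ give
\[
\sum_kg_kb_k\ge\frac1{2d}\sum_{k\ne i}|g_k|\sum_{k\ne i}|b_k|\ge c_1\sigma\big(|u|_1-|u|_2-\sqrt s\big)
\]
for a constant $c_1>0$. Apply Lemma~\ref{l:dev} with $K=1/\alpha$ and with $\tau$ a small constant times $1/\log d$. Together with \eqref{eq:fast}, it gives
\[
\sum_kg_kb_k=\xi(\Delta)-\|\Delta\|^2+g(a^\top X)\le C\sqrt{\log d}\,\|\Delta\|+\tfrac12c_1\sigma|u|_1+C\sigma .
\]
Since $\|\Delta\|\le\sigma\sqrt{s\log d}$, we deduce that $|u|_1\le2|u|_2+C\sqrt s\log d$. Inserting this in \eqref{eq:RE} yields $|u|_2\le C\sqrt\rho+C\sqrt r\log d\le10^{-3}$.

\emph{Step 3: the signal is shrunk too much.}
Let $x=1/(100\sqrt p)$, and let $\cE$ be the set of coordinates where $|u_l|>x$. Then $|\cE|\le p/100$. By \eqref{eq:max}, some oscillator coordinate $l\notin\cE$ has $|g_l|\ge c\sigma\sqrt{\log d}$. As $a_l=0$, it also has $|b_l|\le x$.

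Let $J$ be the set of $k$ such that $Q_{jk}\ne0$ and neither $k+$ nor $k-$ is in $\cE$. Then $|J|\ge p/2$. For $k\in J$ we have $|a_{k\pm}|>6x$, so $b_{k\pm}$ has the sign of $\pm Q_{jk}$ and modulus above $2x$. By Lemma~\ref{l:order}, $g_{k\pm}$ has the same sign and modulus at least $|g_l|/2$. Hence $U=|J|^{-1/2}\sum_{k\in J}\sign(Q_{jk})F^k$ satisfies
\[
g(U)\ge c\sigma\sqrt{s\log d}=c\sqrt\rho .
\]
On the other hand, \eqref{eq:fast} gives $g(U)\le C\sqrt{s/T}+C\|\Delta\|\le(o(1)+C\delta)\sqrt\rho$. For small $\delta$ this is a contradiction.

So for each of our rows, with probability at least $0.99$, all symmetric convex estimators have $\|\Delta\|^2>\delta^2\rho$. By Markov's inequality, with probability at least $0.98$ this holds for at least half of these rows. Summing over them proves the theorem.
\end{proof}

\subsection{Proofs of Theorem \ref{th:RE} (Restricted Eigenvalue property) and Proposition \ref{pr:l0}}\label{ss:RE}

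\begin{proof}[Proof of Theorem \ref{th:RE}]
We use spectral densities as in \cite{BM}, but only on a frequency band away from the spectrum of $A_0$. Let $\nu_l=2\pi l/T$. For the $n\ge cT$ integers $k$ with $\nu_{2k},\nu_{2k+1}\in[3,4]$, put
\[
h_k(t)=T^{-1/2}\big(\cos(\nu_{2k}t)-\cos(\nu_{2k+1}t)\big)1_{[0,T]}(t).
\]
These functions are orthonormal in $L^2(\R)$. Let $h$ be a linear combination of them with $\int h^2=1$, and let $|u|_2=1$. We claim that
\begin{equation}\label{eq:var}
c\le\frac1{2\pi}\int|\hat h|^2\varphi_u\le C .
\end{equation}
The function $h$ is continuous and $\int h'^2\le16$. Since $\varphi_u(\nu)\ge1/(2+2\nu^2)$, Jensen's inequality gives the lower bound $1/34$.

For the upper bound, the range $|\nu|\ge2$ contributes at most $1$ by \eqref{eq:spec}. The Fourier transform of $\cos(\nu_lt)1_{[0,T]}$ is $-\mathrm i\nu(1-e^{-\mathrm i\nu T})/(\nu^2-\nu_l^2)$. For $|\nu|\le2$ this gives $|\hat h_k(\nu)|\le C|\nu|T^{-3/2}$, and so $|\hat h(\nu)|\le C|\nu|/T$. This range therefore contributes at most $CT^{-2}\int_{-2}^2\nu^2\varphi_u$. That is at most $C/T^2$ if $A_0$ is symmetric, and at most $C/(\varepsilon T^2)$ in general. This proves \eqref{eq:var}.

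Define a seminorm by $N(u)^2=n^{-1}\sum_k(\int h_k\,u^\top X\dd t)^2$. Bessel's inequality gives $N(u)\le C\|u^\top X\|$. For a fixed unit $u$, \eqref{eq:var} says that the $n$ integrals have covariance matrix between $cI$ and $CI$. So $c\le N(u)\le C$ with probability at least $1-2e^{-cn}$.

Let $s'=\lfloor c'T/\log d\rfloor$ with $c'$ small. The $s'$-sparse unit vectors have a net of small constant mesh, built support by support, with at most $(Cd)^{s'}$ points. A union bound and the triangle inequality give $c|u|_2\le N(u)\le C|u|_2$ for all $s'$-sparse $u$, with probability at least $1-2e^{-cT}$.

Split an arbitrary $u$ into pieces $u_0,u_1,\dots$ of $s'$ entries each, in order of decreasing modulus. Then $\sum_{l\ge1}|u_l|_2\le|u|_1/\sqrt{s'}$. Hence $N(u)\ge c|u|_2-C|u|_1/\sqrt{s'}$, which implies \eqref{eq:RE}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:l0}]
We use the method of mixtures, as in \cite{APS}. For $|S|\le2s$, let $z=(\xi_i(X^j))_{j\in S}$ and let $G$ be the Gram matrix of $(X^j)_{j\in S}$. The variable $\exp(T\theta^\top z-T\theta^\top G\theta/2)$ has mean at most one. Averaging over $\theta\sim\mathcal N(0,I/T)$ shows that, with probability at least $1-e^{-x}$,
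\[
Tz^\top(I+G)^{-1}z\le\log\det(I+G)+2x .
\]
By Lemma~\ref{l:gap} and $1/\varepsilon\le d$, we have $\log\det(I+G)\le Cs\log d$. Take $x=Cs\log d$ and a union bound over $i$ and $S$. With \eqref{eq:RE}, all $2s$-sparse $u$ then satisfy $|u|_2\le C\|u^\top X\|$ and $|\xi_i(u^\top X)|\le C\sqrt r\|u^\top X\|$. By \eqref{eq:rows}, each row of $\hA-A_0$ satisfies $\|u^\top X\|^2\le2\xi_i(u^\top X)$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:frob} (lower bound in Frobenius norm)}\label{ss:frob}

In this section $\alpha=\alpha_*$, and $\rho,\sigma$ are defined accordingly. If $\alpha\ge r^{1/3}$, take $\beta=\alpha$ and $\omega=0$. Otherwise we are in case (D), and we take $\omega=1/2$ and a small constant $\beta$. Let $A_0=A(\alpha,\beta,\omega)$. In both situations $\rho\le\beta^2$. Set
\[
\lambda_\alpha=c_0\sqrt{\frac{\log d}{\alpha T}},\qquad\lambda_\beta=c_0\sqrt{\frac{\log d}{\beta T}} .
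\]
The small constant $c_0$ is chosen first, and then $\beta$ if $\omega=1/2$.

For each $\lambda$ we find at least $d/7$ rows, each satisfying $|u|_2\ge c\sqrt\rho$ with probability at least $1/5$. With probability at least $1/9$, a tenth of these rows then satisfy the bound, which proves the theorem.

\emph{Step 1: the fit of pure noise.}
Fix a row $i$, and let $X^\circ$ collect the coordinates outside its block. It is independent of that block and of $W^i$. For a function $h$, let $v(h)$ minimize
\[
\tfrac12\|h+v^\top X^\circ\|^2-\xi(v^\top X^\circ)+\lambda|v|_1,
\]
and put $\Phi(h)=h+v(h)^\top X^\circ$. Monotonicity of the subdifferential of $|\cdot|_1$ gives
\[
\ip{\Phi(h)-\Phi(h'),(v(h)-v(h'))^\top X^\circ}\le0,
\]
so $\Phi$ is $1$-Lipschitz. The true row vanishes outside its block. Hence $\Delta=\Phi(h)$, where $h$ is the contribution of the block to $u^\top X$. The function $f=\Phi(0)$ depends only on $(X^\circ,W^i)$, and its optimality conditions read
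\begin{equation}\label{eq:kkt}
\|f\|^2=\xi(f)-\lambda|v(0)|_1,\qquad|\xi(v^\top X^\circ)-\ip{f,v^\top X^\circ}|\le\lambda|v|_1\quad\text{for all }v.
\end{equation}

\emph{Step 2: shrinkage when $\lambda\ge\lambda_\alpha$.}
Take a row $i=j+$ of a signal block, and suppose that $|u|_2\le\delta\sqrt\rho$ with $\delta\le1$. Let $j'$ be obtained from $j$ by switching its index in the second tensor factor of $Q$. Rows $j$ and $j'$ of $Q$ have the same support, and
\[
Q_{j'j}=(Q^2)_{j'j}=0,\qquad\Big|\sum_kQ_{j'k}\sign(Q_{jk})\Big|=\tfrac15\sqrt{p/2}.
\]
Put $U=(QF)^{j'}$. As $e^{-Mt}$ is a combination of $I$ and $Q$, we have $(Qe^{-Mt})_{j'j}=0$ for all $t$. So $U$ is uncorrelated with $W^i$. By joint Gaussianity, it is independent of $(W^i,V,X^\circ)$.

The Lasso optimality conditions give $|g(F^k)|\le\sqrt2\lambda$ for all $k$. On the support of row $j$ of $Q$, they give $g(F^k)=\sqrt2\lambda\sign(Q_{jk})$ whenever $b_{k+}$ and $b_{k-}$ have the true signs. This fails for at most $Cp|u|_2^2$ indices. Therefore
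\begin{equation}\label{eq:shrink}
|\xi(U)-\ip{\Delta,U}|=|g(U)|\ge\lambda\sqrt p\,\big(\tfrac15-C|u|_2^2\big)\ge c\sqrt\rho .
\end{equation}

We now bound the left side from above. It is likely that $|\xi(U)|\le C/\sqrt T$. Write $\Delta=\Phi(\theta^\top V+\theta'^\top F)$, with $|\theta|_2,|\theta'|_2\le|u|_2$. By \eqref{eq:fast} and the Lipschitz property,
\[
|\ip{\Delta-\Phi(\theta^\top V),U}|\le C\delta\sqrt\rho .
\]
Lemma~\ref{l:dev}, with $K=1/\alpha$ and a small constant $\tau$, and \eqref{eq:kkt} show that $\|f\|\le C$ is likely. By Lemma~\ref{l:gap}, it is also likely that $\theta\mapsto\Phi(\theta^\top V)$ is $C\alpha^{-1/2}$-Lipschitz. Both events depend only on $(W^i,V,X^\circ)$, on which we condition. For any fixed $h$ we have $\Var\ip{h,U}\le16\|h\|^2/T$. The Sudakov-Fernique inequality in dimension $2p\le s$ thus gives, on these events,
\[
\E\Big[\sup_{|\theta|_2\le\sqrt\rho}|\ip{\Phi(\theta^\top V),U}|\;\Big|\;W^i,V,X^\circ\Big]\le\frac C{\sqrt T}+C\sigma\sqrt{s\rho}=o(1)\sqrt\rho .
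\]
So the left side of \eqref{eq:shrink} is at most $(C\delta+o(1))\sqrt\rho$, a contradiction for small $\delta$. Hence $|u|_2>\delta\sqrt\rho$ with probability at least $0.99$.

\emph{Step 3: autoregressive bias when $\lambda<\lambda_\alpha$.}
Take the row $i$ of a scalar block. Write $X^i_t=e^{-\beta t}X_0^i-y_t+\tilde y_t$, where
\[
y=\tfrac12e^{-\beta|\cdot|}\star W^i,\qquad\tilde y_t=\frac12\int_0^T\sign(t-t')e^{-\beta|t-t'|}\dd W^i_{t'} .
\]
Steps 4 and 5 will show that
\begin{equation}\label{eq:claim}
\PP\big[\ip{f,y}\ge1/4\big]\ge0.9 .
\end{equation}

Replace $(X^\circ_t,W^i_t)$ by $(X^\circ_{T-t},W_T^i-W^i_{T-t})$, and change the sign of the second coordinate of each oscillator. This preserves the joint law. Given $X^\circ$, the variables $\xi(X^{\circ,l})$ are Wiener integrals, so they are preserved up to the same sign changes. The transformation thus maps $f,y,\tilde y$ to $f(T-\cdot)$, $y(T-\cdot)$, $-\tilde y(T-\cdot)$. It preserves $\ip{f,y}$ and changes the sign of $\ip{f,\tilde y}$. Moreover $X_0^i$ is symmetric and independent of $(X^\circ,W^i)$. With \eqref{eq:claim}, we obtain
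\[
\PP\big[\ip{f,X^i}\le-1/4\big]\ge0.9/4 .
\]
It is likely that $\|X^i\|^2\le C/\beta$. By optimality in coordinate $i$, it is also likely that $|\ip{\Delta,X^i}|\le\lambda+|\xi(X^i)|\le1/8$. Since $\Delta=\Phi(u_iX^i)$, with probability at least $1/5$ we have
\[
\tfrac18\le\ip{\Delta-f,X^i}\le|u_i|\,\|X^i\|^2\le C|u_i|/\beta .
\]
Then $|u|_2\ge c\beta\ge c\sqrt\rho$, as required.

It remains to prove \eqref{eq:claim}. By \eqref{eq:kkt}, every $Y=v^\top X^\circ$ satisfies
\begin{equation}\label{eq:approx}
\ip{f,y}\ge\xi(Y)-\lambda|v|_1-\|f\|\,\|Y-y\| .
\end{equation}

\emph{Step 4: proof of \eqref{eq:claim} when $\lambda\le\lambda_\beta$.}
We build $Y$ from the other scalar blocks, whose number is $d'\ge d/4$. Let $\Lambda_1\ge\Lambda_2\ge\dots$ be the eigenvalues of their covariance operator on $L^2([0,T],\mathrm dt)$, with orthonormal eigenfunctions $\psi_k$. Then
\[
\sum_k\Lambda_k=\frac T{2\beta},\qquad\Lambda_1\le\beta^{-2},\qquad\Lambda_k\le\frac{CT^2}{k^2}\quad(k\ge2).
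\]
For the last bound, apply the min-max principle to functions $h$ orthogonal to $\cos(\pi lt/T)$ for $0\le l\le k-2$. The spectral density is at most $\nu^{-2}$. So the quadratic form at $h$ is at most the squared norm of the primitive of $h$, which is at most $CT^2k^{-2}\int h^2$.

Expand the $l$-th of these coordinates as $\sum_k\sqrt{\Lambda_k}G_{kl}\psi_k$, and put $x_k=-\int\psi_k\dd W^i$. All the $G_{kl}$ and $x_k$ are independent standard Gaussians, and $y=\beta\sum_k\Lambda_kx_k\psi_k$. Let $n=\lceil d^{1-\eta/4}\rceil$, and let $G$ be the $n\times d'$ matrix of the $G_{kl}$ with $k\le n$.

We need a quotient property of Gaussian matrices, in the spirit of \cite{Woj}. Choose $\zeta\ge c\sqrt{\log d}$ with $\PP[|G_{11}|>\zeta]=d^{-\eta/8}$. For a fixed unit vector $z$, Chernoff's bound shows that $G^\top z$ has at least $n$ entries of modulus above $\zeta$, except with probability $\exp(-cd^{1-\eta/8})$. Take a $1/d$-net of the sphere with at most $(3d)^n$ points, and note that $\|G\|_{\rm op}\le3\sqrt d$ is likely. It is then likely that, for every unit $z$, at least $n$ entries of $G^\top z$ have modulus above $\zeta/2$.

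On this event the convex set $\{Gv:|v|_1\le1,\ |v|_\infty\le1/n\}$ has support function at least $\zeta/2$ in every direction. It therefore contains the ball of radius $\zeta/2$. Apply this to $z=(\beta\sqrt{\Lambda_k}x_k)_{k\le n}$, for which $\E|z|_2^2\le\beta T/2$. We get a vector $v$, measurable in $(G,z)$, with
\[
Gv=z,\qquad|v|_1\le\frac{C|z|_2}{\sqrt{\log d}},\qquad|v|_2\le\frac{C|z|_2}{\sqrt n}.
\]
Set $v=0$ outside the event. On the event, the corresponding combination is
\[
Y=\beta\sum_{k\le n}\Lambda_kx_k\psi_k+Y',\qquad Y'=\sum_{k>n}\sqrt{\Lambda_k}\Big(\sum_lG_{kl}v_l\Big)\psi_k .
\]

We bound the three terms of \eqref{eq:approx}. The vector $v$ is independent of all $G_{kl}$ and $x_k$ with $k>n$. Hence $T\,\E\xi(Y')^2=\E\|Y'\|^2\le CT^2/n^2$. The main part of $\xi(Y)$ is $\beta T^{-1}\sum_{k\le n}\Lambda_kx_k^2$, which has mean $1/2-O(T/n)$ and variance at most $1/(\beta T)$. So it is likely that $\xi(Y)=1/2+o(1)$. It is also likely that $\lambda|v|_1\le Cc_0$.

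The tail $\beta\sum_{k>n}\Lambda_kx_k\psi_k$ has expected squared norm at most $CT^3/n^3$, so $\|Y-y\|\le CT/n$ is likely. Given $X^\circ$, the squared norm of $\xi$ on the span of $X^\circ$ is $1/T$ times a $\chi^2$ variable with at most $d$ degrees of freedom. By \eqref{eq:kkt}, $\|f\|\le C\sqrt{d/T}$ is likely. Thus $\|f\|\,\|Y-y\|\le C\sqrt{dT}/n\le Cd^{-\eta/4}$. For small $c_0$, \eqref{eq:approx} gives \eqref{eq:claim}.

\emph{Step 5: proof of \eqref{eq:claim} when $\lambda_\beta<\lambda<\lambda_\alpha$.}
This range is empty unless $\omega=1/2$, and then $\alpha<r^{1/3}=o(1)$. In this step, constants do not depend on $\beta$ unless written $C_\beta$.

We first bound $\|f\|$. Let $\Pi$ be the orthogonal projection onto the functions $\cos(\pi lt/T)$ with $0\le l\le T$. For $|\nu|\le2$ and $l>T$, we have $|\int_0^Te^{\mathrm i\nu t}\cos(\pi lt/T)\dd t|\le CT/l$. Hence $\|(I-\Pi)e^{\mathrm i\nu\cdot}\|^2\le C/T$.

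Split each coordinate $X^j$ into its spectral parts on $|\nu|\le2$ and $|\nu|>2$. The image of the first part under $I-\Pi$ is Gaussian with expected squared norm at most $C\sigma^2$. Its norm is therefore at most $C\sigma\sqrt{\log d}\le C$, except with probability $d^{-2}$. The second part has norm at most $C$, except with probability $d^{-2}$, by \eqref{eq:spec} and \eqref{eq:conc}. So $\max_j\|(I-\Pi)X^j\|\le C$ is likely.

Given $X^\circ$, the Wiener integrals $\xi((I-\Pi)X^{\circ,l})$ are then Gaussian with variance at most $C/T$. Since $\Pi$ has rank at most $T+1$, it is likely that $\xi$ has norm at most $C$ on its range. Consequently it is likely that
\[
\xi(v^\top X^\circ)\le C\|v^\top X^\circ\|+C\sqrt{\log d/T}\,|v|_1\qquad\text{for all }v.
\]
For small $\beta$ the coefficient of $|v|_1$ is below $\lambda_\beta$, and \eqref{eq:kkt} gives $\|f\|\le C$.

Now apply Lemma~\ref{l:test} with $w_k=\beta/(2\pi(\beta^2+\omega_k^2))$ and $L=1/\beta$. The average $m^{-1}\sum_kw_k\cos(\omega_kt)$ is a Riemann sum for
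\[
\frac1\pi\int_0^{1/2}\frac{\beta\cos(\nu t)}{\beta^2+\nu^2}\dd\nu=\frac12e^{-\beta|t|}-\frac1\pi\int_{1/2}^\infty\frac{\beta\cos(\nu t)}{\beta^2+\nu^2}\dd\nu .
\]
The last term is at most $C\beta$ uniformly in $t$, and also in $L^2(\mathrm dt)$ by Plancherel's identity. The error of the Riemann sum is at most $C_\beta(1+|t|)/m$. For $|t|\le T\le m$, summation and integration by parts also bound it by $C_\beta/|t|$. Its norm in $L^2([-T,T])$ is therefore at most $C_\beta m^{-1/4}$.

Since $\alpha=o(1)$, it follows that $\kappa_w$ is within $C\beta+o(1)$ of $\frac12e^{-\beta|\cdot|}$ in $L^2([-T,T])$, and that $|\bar w-1/2|\le C\beta+o(1)$. Take $v=v^1$ in Lemma~\ref{l:test}. The bounds
\[
\|Y-y\|\le C\beta+o(1),\qquad\xi(Y)\ge\tfrac12-C\beta-o(1),\qquad\lambda|v|_1\le Cc_0
\]
are likely. For small $c_0$ and $\beta$, \eqref{eq:approx} gives \eqref{eq:claim}. \qed

\subsection{Deviation bounds}\label{ss:dev}

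We use Bernstein's inequality: a continuous local martingale $N$ with $N_0=0$ satisfies $\PP[|N_T|\ge x,\ [N]_T\le y]\le2e^{-x^2/(2y)}$.

\begin{lemma}\label{l:gap}
Let $\varepsilon\ge r$. With probability at least $1-C/d$, we have $\|u^\top X\|\le C\varepsilon^{-1/2}|u|_2$ for all $2s$-sparse $u$, and $|\xi_i(X^j)|\le C\sqrt{\log d/(\varepsilon T)}$ for all $i,j$.
\end{lemma}

\begin{proof}
Take a $1/2$-net of the unit sphere on each support of size at most $2s$, with at most $(Cd)^{2s}$ points in total. Apply \eqref{eq:spec} and \eqref{eq:conc} with $x=Cs\log d$. On the nets, $\|u^\top X\|\le\varepsilon^{-1/2}+C\sqrt r/\varepsilon\le C\varepsilon^{-1/2}$. Passing to the spheres costs a factor $2$. The second claim follows from the first and Bernstein's inequality.
\end{proof}

\begin{lemma}\label{l:dev}
Let $0<\tau\le T/\log d$. Suppose either that $A_0$ is symmetric and $K=1$, or that $\varepsilon\ge r$, $\tau\le1$ and $K=1/\varepsilon$. With probability at least $1-C/d$, for all $i$ and $u$,
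\[
|\xi_i(u^\top X)|\le\frac C{\sqrt\tau}\|u^\top X\|+C\sqrt{\frac{K\tau\log d}T}\,|u|_1 .
\]
\end{lemma}

\begin{proof}
After decreasing $\tau$ by a factor at most $2$, we may assume that $n=T/\tau\ge\log d$ is an integer. Cut $[0,T]$ into intervals $I_1,\dots,I_n$ of length $\tau$. For a path $Y$, let $\bar Y_k$ be its average on $I_k$, and set $\bar Y_0=\bar Y_1$. Define $DY=Y-\bar Y_{k-1}$ on $I_k$ for $k\ge2$, and $DY=Y-Y_0$ on $I_1$. The operator $D$ kills constants and preserves adaptedness. We first show that, with probability at least $1-C/d$,
\begin{equation}\label{eq:D}
\max_j\|DX^j\|^2\le CK\tau .
\end{equation}
For a scalar Brownian motion $B$, $\|DB\|^2$ is at most $4/n$ times the sum of its squared oscillations on the $I_k$. After division by $\tau$, these are i.i.d.\ with a finite exponential moment. Hence $\|DB\|^2\le C\tau$, except with probability $e^{-2n}\le d^{-2}$.

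If $A_0$ is symmetric, we use the forward-backward decomposition of Lyons and Zheng \cite{LZ}. The process $X_{T-t}$ has the same law as $X$, so it solves the same equation with a Brownian motion $\widetilde W$. Then
\[
W'_t:=\widetilde W_{T-t}-\widetilde W_T=X_t-X_0-\int_0^tA_0X_{t'}\dd t'
\]
has the law of a Brownian motion, and $X_t-X_0=(W_t+W'_t)/2$. This gives \eqref{eq:D} with $K=1$. Under the other hypothesis, the equation for $X$ and the Cauchy-Schwarz inequality give $\|DX^j\|\le\|DW^j\|+2\tau\|(A_0X)^j\|$. Then Lemma~\ref{l:gap} gives \eqref{eq:D} with $K=1/\varepsilon$.

Now write
\[
\int_0^TX^j\dd W^i=\sum_{k=1}^n\bar X^j_{k-1}\big(W^i_{k\tau}-W^i_{(k-1)\tau}\big)+\int_0^TDX^j\dd W^i-\frac{W^i_\tau}\tau\int_0^\tau DX^j\dd t .
\]
Except with probability $C/d$, the last two terms are at most $C\sqrt{TK\tau\log d}$ in modulus for all $i,j$. For the martingale term this follows from \eqref{eq:D} and Bernstein's inequality. For the last term it follows from \eqref{eq:D} and $|W^i_\tau|\le C\sqrt{\tau\log d}$.

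Multiply by $u_j$ and sum over $j$. We have $\sum_k(u^\top\bar X_{k-1})^2\le2T\tau^{-1}\|u^\top X\|^2$. For each $i$, the squared increments of $W^i$ sum to at most $CT$, except with probability $d^{-2}$. By the Cauchy-Schwarz inequality, the first term contributes at most $CT\tau^{-1/2}\|u^\top X\|$. Dividing by $T$ completes the proof.
\end{proof}

\end{document}
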